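# Non-Preemptive Scheduling of Flexible Loads via a Single Deadline Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the scheduling of non-preemptive electric loads under time-varying convex costs. Davoudi, Chen and Qin proved that a solution of the convex relaxation can be turned into a feasible schedule whose sub-optimality does not depend on the number of loads. We give a simpler proof of this guarantee. Loads of equal duration are started in deadline order whenever their cumulative started power falls behind that of the relaxation. A single inequality shows that the resulting load profile is close to the relaxed one in every period. The argument uses no graph, linear dependence, extreme point or randomization, and its bound is smaller than the original by a factor of at least $2d^{\max}/(1+\ln d^{\max})$, where $d^{\max}$ is the longest duration. We also prove the original bound for the original algorithm in a few lines, and show that the new schedule is still supported by marginal prices.

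## I. Introduction

Many electric loads, such as dishwashers and industrial batch processes, can be postponed but not interrupted. Choosing their starting times so that the aggregate load is cheap to serve is a mixed-integer convex program. Allowing fractional starts makes the problem convex, and the question is how much is lost in returning to an actual schedule.

Davoudi, Chen and Qin [1] answer this question with their relaxation-adjustment-rounding (RAR) algorithm. Suppose there are $J$ jobs and $T$ periods, the cost of each period is $K$-Lipschitz, and job $j$ draws power $p_j$ for $d_j\le d^{\max}$ periods. Their main result [1, Theorem 1] is that the RAR schedule is feasible and exceeds the optimal cost by at most

$$2\,d^{\max}\,TKE,\qquad E:=\max_j p_jd_j. \tag{1}$$

The bound does not involve $J$. Our aim is to reach it by more elementary means.

### A. Related literature

We know of two earlier routes to (1). The first is that of [1], which cancels cycles in a family of multigraphs until only forests remain, and then counts the surviving fractional entries.

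The second is the extreme-point argument behind the Shapley–Folkman lemma [2], its uses in optimization [3], [4], [5], and the rounding of Lenstra, Shmoys and Tardos [6]. The fractional schedules with a given aggregate load are cut out by $J+T$ equations and non-negativity. A vertex of this polytope therefore has at most $T$ fractional jobs, and rounding them costs at most $2TKE$. This argument is short once the theorem on basic solutions is granted. It also covers general load shapes, and its bound is sometimes better than ours.

Written out in full, both routes have the same steps. One finds a direction that preserves the load, moves along it to the boundary, shows that this process ends, counts what remains fractional, and rounds. Our proof never reduces or counts fractional entries, so the first four steps disappear. Table I compares the three routes.

**Table I. Routes to a bound independent of the number of jobs**

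| Route | Tools | Work after the relaxation | Bound |
|---|---|---|---|
| RAR [1] | Cycle canceling, ratio test, forest count | $O(JT^2)$, as reported in [1] | $2d^{\max}TKE$ |
| Extreme point [2]–[6] | Linear dependence, ratio test, dimension count | A linear program with $J+T$ equations | $2TKE$ |
| This paper | Comparison of two running totals | $O(JT)$ | $(1+\ln d^{\max})TKE$ |

The ingredients of our argument have precedents. Following the running total of a relaxed solution is the idea of sum-up rounding [7]. Singling out the last job started with a late deadline is the classical "interference job" argument for Schrage's rule on one machine [8], [9]. Earliest-deadline rules also control prefix sums in the chairman assignment problem [10] and in its weighted version by Liu and Reis [11], where the prefixes run over jobs rather than time. For electric loads, Liu, Liu and Wong [12] group jobs by duration and start them in deadline order against a reference load, obtaining multiplicative guarantees for power-law costs. Our contribution is to combine these ideas into a direct proof of (1). No result from these papers is used in the proofs.

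### B. Organization and contributions

Section II sets up the problem, Section III gives the algorithm, Section IV states the guarantees, and Section V treats pricing. Proofs are in the appendices. The contributions are as follows.

(a) We prove the guarantee (1), with a smaller constant and under the same hypotheses, from one lemma (Theorem 1). The simplification comes from replacing the adjustment and rounding steps of [1] by a single sweep.

(b) The theorem of [1] is worded for the RAR schedule, so we also prove it for every schedule RAR can return (Theorem 2). This part keeps the forest count of [1] and only shortens the argument around it. We also show that no analysis of RAR can give the bound in (a).

(c) We show that the sweep retains the self-scheduling property established for RAR in [1] (Theorem 3).

## II. Model

We use the model of [1], with jobs $j\in\mathcal J=\{1,\dots,J\}$ and periods $t\in\mathcal T=\{1,\dots,T\}$. Intervals of periods are intervals of integers.

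### A. Jobs

Job $j$ draws power $p_j$ for $d_j$ consecutive periods. It must start within its *window* $[a_j,b_j]$, where $1\le a_j\le b_j\le T-d_j+1$. In the notation of [1], $a_j=t^{\mathrm A}_j$ and $b_j=t^{\mathrm D}_j-d_j+1$. A job of zero power can be started anywhere in its window at no cost, so we take $p_j>0$.

Let $\mathcal J_d$ be the set of jobs of duration $d$. Let $\bar p_d$ be the largest power among them, with $\bar p_d=0$ if there are none. Note that $\bar p_d\le E/d$.

### B. Schedules and cost

A *fractional schedule* is an array $s_j(t)\ge0$ such that $\sum_t s_j(t)=1$ and $s_j(t)=0$ for $t\notin[a_j,b_j]$. It is a *feasible schedule* if all its entries are $0$ or $1$. The load of job $j$, the aggregate load and the cost are

$$\ell_j(t)=p_j\sum_{t-d_j<u\le t}s_j(u),\qquad L(t)=\sum_j\ell_j(t),\qquad \Phi(\mathbf L)=\sum_{t\in\mathcal T}\phi_t(L(t)),$$

where each $\phi_t$ is convex and $K$-Lipschitz.

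We describe a schedule through its *cumulative started power*

$$X_d(t):=\sum_{j\in\mathcal J_d}p_j\sum_{u\le t}s_j(u),$$

which is zero for $t\le0$. Directly from the definitions,

$$L(t)=\sum_{d=1}^{d^{\max}}\big[X_d(t)-X_d(t-d)\big]. \tag{2}$$

### C. Scheduling problem

The problem is to minimize $\Phi(\mathbf L)$ over feasible schedules. Let $\mathbf L^\star$ be the load of an optimal one. A superscript on a schedule carries over to its $\ell_j$, $L$ and $X_d$.

## III. Relaxation-Sweep Algorithm

*1) Relaxation.* As in [1], minimize $\Phi$ over fractional schedules and let $\mathbf s^{\mathrm R}$ be any minimizer. Feasible schedules are among the candidates, so $\Phi(\mathbf L^{\mathrm R})\le\Phi(\mathbf L^\star)$. Hence the load $\mathbf L$ of any schedule satisfies

$$\Phi(\mathbf L)-\Phi(\mathbf L^\star)\le K\sum_{t\in\mathcal T}\big|L(t)-L^{\mathrm R}(t)\big|. \tag{3}$$

*2) Sweep.* Run Algorithm 1 for each duration $d$ that occurs, and call the resulting schedule $\mathbf s^{\mathrm S}$. A job is started when it can wait no longer, or when the sweep is behind the relaxation.

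> **Algorithm 1: Deadline sweep for duration $d$**
>
> 1. Order $\mathcal J_d$ by non-decreasing $b_j$, and set $y\gets0$.
> 2. For $t=1,\dots,T$, examine in this order each unstarted job $j$ with $a_j\le t$. If $t=b_j$ or $y<X_d^{\mathrm R}(t)$, start $j$ in period $t$ and set $y\gets y+p_j$.

The counter $y$ never decreases, and it equals $X_d^{\mathrm S}(t)$ at the end of period $t$.

**Example 1 (Sweep for three jobs).** Let $T=3$. Take three jobs of duration $1$ with powers $3,1,2$ and windows $[1,3]$, $[2,2]$, $[2,3]$. Suppose their relaxed schedules are $(\frac13,0,\frac23)$, $(0,1,0)$ and $(0,\frac12,\frac12)$, so that $X_1^{\mathrm R}=(1,3,6)$. In period 1 the sweep is behind and starts job 1. In period 2 it must start job 2, while job 3 waits until period 3. Thus $X_1^{\mathrm S}=(3,4,6)$, and the sweep leads the relaxation by $(2,1,0)$.

## IV. Performance of the Algorithms

### A. Analysis of the sweep

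Forming the totals $X_d^{\mathrm R}$, bucket-sorting the jobs by $b_j$, and examining each job at most once per period take $O(JT)$ operations in all. The resulting schedule has the following guarantee.

**Theorem 1 (Sub-optimality bound).** *The schedule $\mathbf s^{\mathrm S}$ is feasible, and $|L^{\mathrm S}(t)-L^{\mathrm R}(t)|\le\sum_d\bar p_d$ in every period $t$. Moreover,*

$$\Phi(\mathbf L^{\mathrm S})-\Phi(\mathbf L^\star)\;\le\;TK\sum_{d=1}^{d^{\max}}\bar p_d\;\le\;\Big(1+\frac12+\dots+\frac1{d^{\max}}\Big)TKE. \tag{4}$$

The right side is at most $d^{\max}TKE$, which is half of (1). In [1], this halved bound is stated only for non-decreasing costs. Dividing (4) by $J$ gives the asymptotic form.

**Corollary 1 (Vanishing per-job loss).** *If $T$, $K$ and $E$ stay bounded, then $[\Phi(\mathbf L^{\mathrm S})-\Phi(\mathbf L^\star)]/J\to0$ as $J\to\infty$.*

Theorem 1 rests on one fact: the sweep ends each period level with the relaxation, or ahead of it by at most one job.

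**Lemma 1 (Tracking).** *For every duration $d$ and every $t\le T$,*

$$0\le X_d^{\mathrm S}(t)-X_d^{\mathrm R}(t)\le\bar p_d .$$

### B. The RAR schedule

We recall how RAR continues from $\mathbf s=\mathbf s^{\mathrm R}$. For each $d$ it forms a multigraph $G_d$ on the node set $\mathcal T$. Every job $j\in\mathcal J_d$ contributes an edge from the first period in which $s_j$ is fractional to each other such period.

While $G_d$ contains a cycle, RAR orients the cycle and selects a step $\Delta\ge 0$. For each edge $u\to v$ of the cycle, belonging to job $j$, it lowers $s_j(u)$ and raises $s_j(v)$ by $\Delta/p_j$. It then rebuilds $G_d$. Its choice of step ensures $\Delta\le p_js_j(u)$ on each of these edges, and we need nothing else about that choice.

Let $\mathbf s^{\mathrm A}$ be the schedule when no cycle remains. RAR starts job $j$ in period $t$ with probability $s_j^{\mathrm A}(t)$, which gives $\mathbf s^{\mathrm I}$.

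**Theorem 2 (Sub-optimality of RAR; Theorem 1 of [1]).** *Every schedule $\mathbf s^{\mathrm I}$ that RAR can return is feasible and satisfies*

$$\Phi(\mathbf L^{\mathrm I})-\Phi(\mathbf L^\star)\le2\,d^{\max}(T-1)KE .$$

*If every $\phi_t$ is non-decreasing, the factor $2$ can be dropped.*

For long horizons this bound is nearly attained. The improvement in (4) therefore requires a change of algorithm.

**Lemma 2 (Tightness for RAR).** *Let $T\ge2d^{\max}$ and $0<\varepsilon<\frac12$. There are an instance and a relaxed minimizer $\mathbf s^{\mathrm R}$ for which, with positive probability,*

$$\Phi(\mathbf L^{\mathrm I})-\Phi(\mathbf L^\star)\ge2(1-2\varepsilon)\,d^{\max}(T-2d^{\max}+1)KE .$$

## V. Extension to Marginal Pricing

Suppose each $\phi_t$ is differentiable, and charge job $j$ the amount $\sum_t\lambda(t)\ell_j(t)$, where $\lambda(t)=\phi_t'(L^{\mathrm R}(t))$. It is shown in [1] that no job then gains by leaving its RAR starting time. That proof uses the fact that RAR starts a job only where $s_j^{\mathrm R}$ is positive, which the sweep need not do.

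The property survives if we *trim* the windows before sweeping, by replacing $a_j$ and $b_j$ with the first and last periods in which $s_j^{\mathrm R}$ is positive. Since $\mathbf s^{\mathrm R}$ is still a fractional schedule for the trimmed windows, Lemma 1 and Theorem 1 hold with the same proofs.

**Theorem 3 (Self-scheduling).** *With trimmed windows, the sweep gives each job a starting time that minimizes its payment over its original window.*

## VI. Concluding Remarks

For rectangular loads, the aggregate load is determined by one running total per duration, and deadline order follows each total to within one job. These two facts suffice for a sub-optimality bound independent of the number of jobs.

The argument uses the fact that windows are intervals and that jobs of equal duration have proportional shapes. It does not give the separate extension to arbitrary load shapes in [1, Theorem 4], for which the extreme-point route remains the natural one. We do not know whether an equally simple sweep can remove the harmonic factor in (4).

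## Appendix A: Proofs for Section IV

**Proof of Lemma 1.** Fix $d$, consider only jobs in $\mathcal J_d$, and write $X=X_d^{\mathrm R}$ and $Y=X_d^{\mathrm S}$. Both vanish for $t\le0$, so let $t\ge1$.

*Lower bound.* If some job with $a_j\le t$ is still unstarted after period $t$, it failed the test $y<X(t)$, so $Y(t)\ge X(t)$. Otherwise $Y(t)=\sum_{j:\,a_j\le t}p_j\ge X(t)$.

*Upper bound.* List the jobs started in periods $1,\dots,t$ in the order they were started. If all of them have $b_j\le t$, each contributes its full power to $X(t)$, so $Y(t)\le X(t)$. Otherwise let $k$ be the last job on the list with $b_k>t$, and let $u\le t$ be its starting period.

- The jobs listed before $k$ have total power less than $X(u)$. Indeed $u\ne b_k$, so $k$ was started because $y<X(u)$.
- The jobs listed after $k$ have total power at most $X(t)-X(u)$. Indeed, such a job $j$ has $b_j\le t<b_k$. If $a_j\le u$, it would have been examined ahead of $k$ in period $u$, while $y<X(u)$, and so started before $k$. Hence its window lies in $(u,t]$, and it contributes its full power to $X(t)-X(u)$.

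Adding these two totals and $p_k$ gives $Y(t)\le X(t)+\bar p_d$. ∎

**Proof of Theorem 1.** The sweep starts each job exactly once, not before $a_j$ and at the latest in period $b_j$. So $\mathbf s^{\mathrm S}$ is feasible. Put $e_d=X_d^{\mathrm S}-X_d^{\mathrm R}$, which takes values in $[0,\bar p_d]$ by Lemma 1. By (2),

$$|L^{\mathrm S}(t)-L^{\mathrm R}(t)|\le\sum_d|e_d(t)-e_d(t-d)|\le\sum_d\bar p_d .$$

Now (4) follows from (3) and $\bar p_d\le E/d$. ∎

**Proof of Theorem 2.** An update preserves row sums, non-negativity and zero entries, so $\mathbf s^{\mathrm A}$ is a fractional schedule and $\mathbf s^{\mathrm I}$ is feasible. Each period on the cycle loses and gains the same started power $\Delta$, so $X_d$ never changes. By (2), $\mathbf L^{\mathrm A}=\mathbf L^{\mathrm R}$.

Let $F$ be the set of jobs whose row in $\mathbf s^{\mathrm A}$ is not integral. Such a row sums to $1$, so it has at least two fractional entries and contributes an edge. Each final $G_d$ is acyclic and has at most $T-1$ edges. Hence $|F|\le d^{\max}(T-1)$.

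Only the jobs in $F$ are changed by rounding, so

$$\mathbf L^{\mathrm I}-\mathbf L^{\mathrm R}=\sum_{j\in F}\boldsymbol\ell_j^{\mathrm I}-\sum_{j\in F}\boldsymbol\ell_j^{\mathrm A}.$$

Each sum on the right is a non-negative vector whose entries total $\sum_{j\in F}p_jd_j\le|F|E$. Thus (3) gives the bound $2|F|KE$. If the costs are non-decreasing, subtracting the second sum cannot raise the cost, which leaves $|F|KE$. ∎

**Proof of Lemma 2.** Write $D=d^{\max}$. For each $d\in[1,D]$ and $t\in[D+1,T-D+1]$, create a job with duration $d$, power $1/d$ and window $[1,t]$. Set $s_j^{\mathrm R}(1)=\varepsilon$ and $s_j^{\mathrm R}(t)=1-\varepsilon$. Then $J=D(T-2D+1)$ and $E=1$.

With the costs $\phi_u(z)=K|z-L^{\mathrm R}(u)|$, the schedule $\mathbf s^{\mathrm R}$ has cost zero and is a minimizer. Each $G_d$ is a star, so RAR makes no adjustment.

A job started in period $1$ runs within $[1,D]$, and a job started in period $b_j$ runs outside it. Therefore starting every job in period $1$, which has positive probability, costs $2(1-\varepsilon)JK$. Starting every job at $b_j$ costs $2\varepsilon JK$, which bounds $\Phi(\mathbf L^\star)$ from above. Subtracting gives the claim. ∎

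## Appendix B: Proofs for Section V

**Proof of Theorem 3.** Fix $d$, consider only jobs in $\mathcal J_d$, and let $X,Y$ be as in the proof of Lemma 1. Job $j$ pays $p_j\beta(t)$ for starting in period $t$, where $\beta(t)=\lambda(t)+\dots+\lambda(t+d-1)$. Let $\beta_j$ be the minimum of $\beta$ over the original window of $j$.

If $s_j^{\mathrm R}(t)>0$, then $\beta(t)=\beta_j$. Otherwise, moving weight from $t$ to a minimizer of $\beta$ in that window would be a feasible direction with negative derivative of $\Phi$. In particular, the trimmed endpoints satisfy $\beta(a_j)=\beta(b_j)=\beta_j$.

Suppose the sweep starts job $k$ in a period $t$ with $\beta(t)>\beta_k$. Then $a_k<t<b_k$, so $y<X(t)$ at that moment. Let $u$ be the last period in $[a_k,t)$ with $\beta(u)=\beta_k$. Then $\beta>\beta_k$ throughout $(u,t]$.

Consider any job $j$ with $s_j^{\mathrm R}(v)>0$ for some $v\in(u,t]$. It has $\beta_j=\beta(v)>\beta_k$, so its window contains $v$ but neither $u$ nor $b_k$. Thus $u<a_j\le t$ and $b_j<b_k$. The first inequality shows that $j$ starts after period $u$. It also starts before $k$: if still waiting in period $t$, it is examined ahead of $k$, while $y<X(t)$.

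These jobs have total power at least $X(t)-X(u)$. Just before $k$ is started, Lemma 1 therefore gives

$$y\ge Y(u)+X(t)-X(u)\ge X(t),$$

a contradiction. ∎
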